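# On What Fractile Regression Surfaces Determine

Claude

*Autonomous unpublished manuscript*

**Abstract**

With several covariates, fractile regression gives one surface for each ordering of the covariates. A single surface says nothing about the covariate distribution. We ask when several surfaces together determine the copula of the covariates and the regression function, up to increasing transformations of the individual covariates. All densities are smooth and positive, and all regression functions are smooth. With two covariates, the two surfaces do so if and only if the regression function has no closed contour, provided that its stationary points are nondegenerate or that smoothness and positivity extend to the boundary for all populations compared. In any dimension d, a family of orderings does so for generic regression functions if and only if every pair of covariates occurs in both orders and at least three different covariates occur last. Thus for d ≥ 3, three orderings suffice generically and two do not. For the class of populations in which no partial regression has two first derivatives vanishing at the same point, d + 1 orderings suffice for every member and at least d are needed. The least number of conditional distribution functions that such a family can use is exactly d².

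KEY WORDS: Copula, fractile regression, identifiability, ordering of covariates, Rosenblatt transformation, sorting network.

## 1 Introduction

Regression functions of populations with different covariate distributions are often compared after the covariates have been standardized. Extending an idea of Mahalanobis (1960), Sen and Chaudhuri (*On Fractile Regression*; see also their 2012 paper) standardize by successive conditional distribution functions. They prove that the resulting fractile surface is unchanged by increasing transformations of the individual covariates. The surface depends on the order of conditioning, and for each of their data sets they display it in both orders.

Suppose that two populations have the same surface in both orders. Must they differ only by such transformations? Since the standardized covariates are always uniform, one might expect the dependence among the covariates to be lost. Two examples show that the matter is less simple. In both, $X$ is standard bivariate normal with correlation $\sin\theta$, where $|\theta|<\pi/2$. We write $m^{12},m^{21}$ for the two surfaces and $s_j=\Phi^{-1}(t_j)$ for the normal score of the fractile $t_j$.

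*Example 1:* Let $E(Y|X)=\beta_1X_1+\beta_2X_2$ with $\beta\neq0$. Then
$$m^{12}=(\beta_1+\beta_2\sin\theta)s_1+(\beta_2\cos\theta)s_2,\qquad m^{21}=(\beta_1\cos\theta)s_1+(\beta_2+\beta_1\sin\theta)s_2 .$$
The second coefficient vector is the first rotated through $\theta$. The two surfaces therefore reveal the correlation, and then $\beta$.

*Example 2:* Let $E(Y|X)$ be the squared Mahalanobis distance of $X$ from the origin. Both surfaces equal $s_1^2+s_2^2$, whatever the correlation.

In this paper we show that the contrast is due to the closed contours in the second example, and has nothing to do with normality. We also find which families of orderings are enough in higher dimensions.

Dependence on the ordering goes back to Rosenblatt (1952). It is well known in structural reliability, where Lebrun and Dutfoy (2009) showed that for a normal copula a change of order acts orthogonally on normal scores, as in Example 1. Recently, Pournaderi (2026) combined goodness-of-fit tests over orderings, and Ataei and Forouzi (2026) studied the disagreement between Rosenblatt transformations as an expression of dependence. In our problem the transformations are unknown, and only one unknown scalar function is seen through each of them. We know of no earlier identification result in this setting, or of any converse to the invariance theorem of Sen and Chaudhuri. Our results concern population surfaces, and we do not study estimation.

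Section 2 sets up the problem and Section 3 treats two covariates. Section 4 characterizes the families of orderings that work generically. Section 5 considers families that work for a whole class of populations. Section 6 gives a further example, and the proofs are in Section 7, the Appendix.

## 2 Fractile regression under several orderings

Let $d\ge2$ and $I=(0,1)$. We take the covariates in $I^d$; any product of open intervals, including $\mathbb R^d$, reduces to this case by coordinatewise transformations. Smooth means $C^\infty$.

A *population* is a pair $(P,\mu)$, where $\mu$ is a smooth regression function on $I^d$ and $P$ is a law with a positive density $p$. We require all marginal densities $p_A$, obtained by integrating $p$, to be finite and smooth, and all conditional distribution functions $F_{j|A}(x_j|x_A)$ to be smooth. The population is of *bounded type* if $p$ and $\mu$ extend smoothly to $[0,1]^d$, with $p>0$ there. A second population is written $(Q,\nu)$, with density $q$.

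For an ordering $\sigma$ of $\{1,\dots,d\}$, let $A_\sigma(j)$ be the set of predecessors of $j$. Let $R_P^\sigma$ be the map with $j$th coordinate $F_{j|A_\sigma(j)}$. It is a diffeomorphism of $I^d$ with Jacobian determinant $p$, and it carries $P$ to the uniform law. The fractile surface is
$$m^\sigma(t)=E\{Y\mid R_P^\sigma(X)=t\}=\mu\{(R_P^\sigma)^{-1}(t)\}.$$

Call a diffeomorphism $T$ of $I^d$ *$\sigma$-triangular* if each $T_j$ depends only on $x_j$ and $x_{A_\sigma(j)}$, and $\partial_jT_j>0$. The unique $\sigma$-triangular map carrying $P$ to $Q$ is
$$T^\sigma=(R_Q^\sigma)^{-1}\circ R_P^\sigma$$
[see Bogachev, Kolesnikov and Medvedev (2005)]. The two populations have the same $\sigma$-surface if and only if
$$\mu=\nu\circ T^\sigma. \tag{1}$$
For any $Q$ we can solve (1) for $\nu$. So one surface places no restriction on the covariate law.

Two populations are *equivalent* if some coordinatewise increasing diffeomorphism $\phi$ carries $P$ to $Q$ and satisfies $\mu=\nu\circ\phi$. This means that they have the same copula and the same regression on the marginal fractiles. In that case every $T^\sigma$ equals $\phi$, so all the surfaces agree. This is the invariance theorem of Sen and Chaudhuri.

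A nonempty family $\mathcal F$ of orderings *determines* $(P,\mu)$ if every population with the same $\sigma$-surfaces for all $\sigma\in\mathcal F$ is equivalent to $(P,\mu)$. The family is *separating* if every pair of covariates occurs in it in both orders. A map that is triangular for every member of a separating family is coordinatewise. Hence, for a separating family, it is enough to show that the maps $T^\sigma$, $\sigma\in\mathcal F$, coincide.

## 3 Fractile surfaces with two covariates

A *closed contour* of $\mu$ is a simple closed curve in $I^2$ on which $\mu$ is constant. Whether there is one can be read from either fractile surface.

**Theorem 3.1** *Let $d=2$.*

*(i) If $\mu$ has a closed contour, the two orderings do not determine $(P,\mu)$. If $(P,\mu)$ is of bounded type, they do not determine it even among populations of that type.*

*(ii) If $\mu$ has no closed contour, and its Hessian is nonsingular at every stationary point, the two orderings determine $(P,\mu)$.*

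*(iii) If $\mu$ has no closed contour and $(P,\mu)$ is of bounded type, the two orderings determine it among populations of that type.*

So the criterion does not involve the covariate law. Saddle points are harmless, while a single peak or pit, however small, destroys identification. For increasing regression functions there is an explicit and stable inversion. Below, $|\cdot|$ denotes area in $I^2$ and $C_P$ is the copula of $P$.

**Theorem 3.2** *Let $d=2$ and let $\mu$ be strictly increasing in each covariate. Then, for $u,v\in I$,*
$$C_P(u,v)=\max_{\lambda\in\mathbb R}\Big[\,|\{t:t_1\le u,\ m^{12}(t)\le\lambda\}|-|\{t:t_2>v,\ m^{21}(t)\le\lambda\}|\,\Big]. \tag{2}$$
*Suppose also that $\mu(X)$ has a density bounded by $\kappa$, and that $\nu$ is strictly increasing in each covariate. If the surfaces of the two populations differ by at most $\epsilon_{12}$ and $\epsilon_{21}$ in supremum norm, then $\|C_P-C_Q\|_\infty\le\kappa(\epsilon_{12}+\epsilon_{21})$.*

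For such populations, a difference in copulas must show up in at least one of the two comparisons of surfaces. No choice of increasing regression functions can hide it.

## 4 Orderings that determine a generic population

With three or more covariates, peaks are generically no obstacle, and very few of the $d!$ orderings are needed. Let $\mathcal H$ be the space of polynomials in $d$ variables of degree at most $9d^2+2$, equipped with Lebesgue measure. Say that $\mu$ has a *peak* if its maximum over some closed ball in $I^d$ exceeds its maximum over the boundary of that ball.

**Theorem 4.1** *(i) Suppose that $\mathcal F$ is separating and that at least three different covariates occur last in its members. Then for every population $(P,\mu_0)$ and almost every $h\in\mathcal H$, the family $\mathcal F$ determines $(P,\mu_0+h)$.*

*(ii) If $\mathcal F$ is not separating, it determines no population.*

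*(iii) If at most two different covariates occur last, $\mathcal F$ determines no population whose regression function has a peak.*

A peak survives all uniformly small perturbations. The hypothesis of (i) is therefore necessary as well as sufficient for its conclusion. For every $d\ge3$ it is met by three orderings: $(1,\dots,d)$, its reverse, and any ordering ending in 2. It is never met by two.

In (i) the covariate law is arbitrary, and the competing population ranges over the whole infinite-dimensional class of Section 2. The notion of genericity is prevalence in the sense of Hunt, Sauer and Yorke (1992).

## 5 Orderings that determine every population in a class

A generic statement does not cover a prescribed model, such as a linear one. For a guarantee over a class, we consider the partial regressions
$$\mu_A(x_A)=E\{\mu(X)\mid X_A=x_A\}.$$
Call a population *sloping* if, whenever $A$ has at least two elements, the integral defining $\mu_A$ converges absolutely at every point, $\mu_A$ is smooth, and no two of its first partial derivatives vanish at the same point. This holds when all partial regressions are well defined and smooth with positive first derivatives. It also holds in any nonsingular Gaussian linear model in which each submodel has at most one zero slope.

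Start from $(1,\dots,d)$. In odd rounds interchange the entries in positions $(1,2),(3,4),\dots$, and in even rounds those in positions $(2,3),(4,5),\dots$. Let $\mathcal F_d$ consist of the initial ordering and the results of the first $d$ rounds. This is the odd-even transposition network [see Knuth (1998), Section 5.3.4]. For instance,
$$\mathcal F_4=\{1234,\ 2143,\ 2413,\ 4231,\ 4321\}.$$

**Theorem 5.1** *The family $\mathcal F_d$ has at most $d+1$ members, and each covariate has $d$ distinct predecessor sets in it.*

*(i) $\mathcal F_d$ determines every sloping population.*

*(ii) Let $(P,\mu)$ be of bounded type. Suppose that no section of $\mu$ obtained by fixing $d-2$ covariates in $[0,1]$ has a closed contour. Then $\mathcal F_d$ determines $(P,\mu)$ among populations of bounded type.*

*(iii) Suppose that some covariate has fewer than $d$ distinct predecessor sets in a family $\mathcal F$. Then there are two sloping Gaussian linear populations with different copulas and the same $\sigma$-surfaces for all $\sigma\in\mathcal F$.*

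Part (ii) covers every $\mu$ that is strictly monotone in each covariate on the closed cube. It needs no assumption on partial regressions.

Each pair $(j,A_\sigma(j))$ corresponds to one conditional distribution function that has to be computed. By (i) and (iii), the least number of these in a family that determines every sloping population is exactly $d^2$, out of $d\,2^{d-1}$. The least number of orderings is $d$ or $d+1$. We have not decided between these two values for $d\ge3$.

## 6 A Further Example

The side conditions in parts (ii) and (iii) of Theorem 3.1 cannot both be dropped. Take the normal covariates of Section 1. For any regression function, $m^{21}$ is obtained from $m^{12}$ by rotating the plane of normal scores through $\theta$. Choose the regression function so that
$$m^{12}=s_1^3-3s_1s_2^2 .$$
This function is harmonic and nonconstant, so it has no closed contour. It is also invariant under rotation through $2\pi/3$. The populations with $\theta=\pi/3$ and $\theta=-\pi/3$ therefore share both surfaces, although their covariates have correlations $\sqrt3/2$ and $-\sqrt3/2$. Here the stationary point is degenerate and the populations are not of bounded type.

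## 7 Appendix

We begin with a construction of competing populations. The use of measure-preserving maps to defeat identification is familiar from Hyvärinen and Pajunen (1999). Here the map must also preserve $\mu$ and factor into two triangular maps.

**Lemma 7.1** *Let $a\ne b$. Suppose that $\mu$ is constant on the boundary of a nonempty open set $D$ with compact closure in $I^d$. Then there is a population $(Q,\nu)$, not equivalent to $(P,\mu)$, with the same surface for every ordering that ends in $a$ or $b$. Moreover, $q=p$ and $\nu=\mu$ outside a compact set.*

**Proof** Let $c$ be the boundary value. If $\mu\equiv c$ on $D$, let $g$ be any nonzero smooth function with compact support in $D$. Otherwise let $g=\chi(\mu)1_D$, where $\chi$ is smooth, vanishes near $c$, and is nonzero somewhere on $\mu(D)$. In both cases $g$ is smooth, nonzero and compactly supported. The vector field
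$$\xi=p^{-1}(\partial_bg\,e_a-\partial_ag\,e_b)$$
is not identically zero, and satisfies $\operatorname{div}(p\xi)=0$ and $\xi\cdot\nabla\mu=0$. Its flow $S$ for a small positive time preserves $P$ and $\mu$, changes only $x_a$ and $x_b$, and is not the identity.

Let $L_b(x)$ be $x$ with its $b$th coordinate replaced by $S_b(x)$, and put $L_a=L_b\circ S^{-1}$. Both maps are $C^1$-close to the identity and equal to it outside a compact set. The map $L_b$ changes only $x_b$. Since $L_a(S(x))=L_b(x)$, the map $L_a$ changes only $x_a$. So $L_a$ is triangular for every ordering ending in $a$, and $L_b$ for every ordering ending in $b$.

Let $Q$ be the image of $P$ under $L_b$, and let $\nu=\mu\circ L_b^{-1}$. This is a population, because $q-p$ is smooth with compact support. Since $S$ preserves $P$ and $\mu$, the map $L_a$ also carries $P$ to $Q$, and $\mu=\nu\circ L_a$. By (1) the surfaces agree. If the populations were equivalent through $\phi$, uniqueness of triangular maps would give $L_a=\phi=L_b$, and $S$ would be the identity. □

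**Proof of Theorem 3.1** Part (i) is Lemma 7.1, with $D$ the interior of the contour.

For (ii) and (iii), let $(Q,\nu)$ have the same two surfaces, and put $S=(T^{21})^{-1}\circ T^{12}$. We must show that $S$ is the identity. It preserves orientation and $P$, and by (1) it preserves $\mu$. Hence it preserves the vector field
$$\xi=p^{-1}(\partial_2\mu,-\partial_1\mu),$$
which is the Hamiltonian field of $\mu$ for the area form $p\,dx_1\wedge dx_2$.

Let $G=\{\nabla\mu\ne0\}$. A trajectory of $\xi$ in $G$ lies in a level set of $\mu$, and it is not periodic because there is no closed contour. Along it, time and arc length $\ell$ are related by $dt=p\,d\ell/\|\nabla\mu\|$. The coarea formula gives
$$\int_{\mathbb R}\int_{G\cap\{\mu=c\}}\frac{p}{\|\nabla\mu\|}\,d\ell\,dc=P(G)\le1 .$$
So for almost every $c$, all maximal trajectories in $G\cap\{\mu=c\}$ have finite duration. Call such levels *good*. Points of good level are dense in $G$, because $\mu$ is an open map on $G$.

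Let $\tilde S$ be $S$ or $S^2$. The points $x$ and $\tilde Sx$ have the same remaining time under the flow. Therefore:

(∗) If $x\in G$ has a good level and $\tilde Sx$ lies on the trajectory of $x$, then $\tilde Sx=x$.

*Part (iii).* Both triangular maps, and hence $S$, extend to diffeomorphisms of the closed square that map each edge increasingly onto itself. By Sard's theorem, almost every $c$ is good, is not the value of $\mu$ at a corner, and is a regular value of $\mu$ and of its restrictions to the edges. For such $c$, the level set is a finite union of disjoint arcs with endpoints on the edges.

The map $S$ permutes the finitely many endpoints on each edge and preserves their order, so it fixes them. It thus maps each arc to itself. The interior of an arc is one trajectory, so (∗) shows that $S$ fixes it pointwise. These arcs are dense in $G$. Also $G$ is dense, since a function constant on a disc has a closed contour. Hence $S$ is the identity.

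*Part (ii).* The stationary points are isolated, so $G$ is connected and dense. Suppose that $\tilde S$ fixes a point of $G$. In a flow box around that point, each level set is a single arc of a trajectory. By (∗) and continuity, $\tilde S$ fixes all nearby points. Its fixed set in $G$ is thus open and closed, and $\tilde S$ is the identity. It remains to find a fixed point of $S$ in $G$.

By coordinatewise transformations we may assume that $P$ and $Q$ have uniform marginals. Then
$$R_P^{12}(x)=(x_1,\partial_1C_P(x)),\qquad R_P^{21}(x)=(\partial_2C_P(x),x_2),$$
and likewise for $Q$. The function $C_P-C_Q$ is continuous on the closed square and vanishes on its boundary, so it has a stationary point $x^0\in I^2$. There $T^{12}x^0=T^{21}x^0=x^0$, and so $Sx^0=x^0$. If $x^0\in G$, we are done.

Otherwise $x^0$ is a saddle, since a nondegenerate extremum is surrounded by closed contours. By the Morse lemma, $\mu=c+u^2-v^2$ in suitable coordinates centred at $x^0$. In a small disc, the set $\{\mu>c\}$ consists of two sectors, and each level set meets each sector in at most one arc. Near $x^0$ the map $S$ permutes the two sectors, so $S^2$ preserves each. By (∗), $S^2$ has a fixed point in $G$, and hence is the identity.

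The matrix $DS(x^0)$ is now an involution with positive determinant, so it is plus or minus the identity matrix. The minus sign would give $DT^{12}(x^0)=-DT^{21}(x^0)$, which is impossible because both matrices have positive diagonals. Therefore $x\mapsto x+S(x)$ is injective near $x^0$. It takes the same value at $x$ and at $Sx$. So $S$ fixes a neighbourhood of $x^0$, and this neighbourhood meets $G$. □

**Proof of Theorem 3.2** Put $U_j=F_j(X_j)$ and $W=\mu(X)$. For every $\lambda$ we have the Fréchet-type bound
$$C_P(u,v)\ge P(U_1\le u,\,W\le\lambda)-P(U_2>v,\,W\le\lambda).$$
Take $\lambda=\mu(F_1^{-1}(u),F_2^{-1}(v))$. By monotonicity, the event $\{U_1\le u,W\le\lambda\}$ is the disjoint union of $\{U_1\le u,U_2\le v\}$ and $\{U_2>v,W\le\lambda\}$. So equality holds. For $t$ uniform on $I^2$, the pairs $(t_1,m^{12}(t))$ and $(t_2,m^{21}(t))$ have the laws of $(U_1,W)$ and $(U_2,W)$. This proves (2).

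If $\|\tilde m-m^\sigma\|_\infty\le\epsilon$, then
$$\{m^\sigma\le\lambda-\epsilon\}\subseteq\{\tilde m\le\lambda\}\subseteq\{m^\sigma\le\lambda+\epsilon\}.$$
Thus the two areas in (2) change by at most $\kappa\epsilon_{12}$ and $\kappa\epsilon_{21}$, uniformly in $\lambda$. □

The proof of Theorem 4.1(i) counts Taylor coefficients. It combines Hilbert's counting argument for superpositions of functions of fewer variables with the method of multijet transversality [see Golubitsky and Guillemin (1973)].

The *$k$-jet* of a function at a point is the list of its derivatives there of orders $0,\dots,k$. Fix $k=3d^2$. The $k$-jets of functions of $d$ and of $d-1$ variables have respectively
$$N=\binom{k+d}{d}\qquad\text{and}\qquad M=\binom{k+d-1}{d-1}$$
entries. Note that $N=(3d+1)M$ and $d\le M$. A $(k-1)$-jet in $d$ variables has $N-M$ entries.

**Lemma 7.2** *Let $n\le3$, and let $\Theta\subseteq\mathbb R^e$ be open, with $e<nN$. Let distinct points $x^1(\vartheta),\dots,x^n(\vartheta)\in I^d$ and vectors $J^1(\vartheta),\dots,J^n(\vartheta)\in\mathbb R^N$ depend smoothly on $\vartheta\in\Theta$. Then for almost every $h\in\mathcal H$ there is no $\vartheta$ such that, for all $l$, the $k$-jet of $\mu_0+h$ at $x^l(\vartheta)$ is $J^l(\vartheta)$.*

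**Proof** Polynomials of degree at most $3k+2=9d^2+2$ can take arbitrary $k$-jets at $n$ distinct points. To see this, fix one of the points. For each of the others, take the $(k+1)$th power of an affine function that vanishes there but not at the fixed point. Multiplying the product of these powers by a polynomial of degree at most $k$ gives any jet at the fixed point and zero jets at the others.

The $nN$ equations in $(\vartheta,h)$ therefore have a surjective derivative with respect to $h$. Their solution set, if nonempty, is a manifold of dimension $e+\dim\mathcal H-nN<\dim\mathcal H$. Its projection to $\mathcal H$ has measure zero. □

**Proof of Theorem 4.1** *Part (i).* Fix $(P,\mu_0)$, and choose $\sigma_1,\sigma_2,\sigma_3\in\mathcal F$ with different last covariates. Let $\mu=\mu_0+h$, and let $(Q,\nu)$ have the same surfaces as $(P,\mu)$ for $\mathcal F$. Put $\Psi^\sigma=(R_P^\sigma)^{-1}\circ R_Q^\sigma$, so that
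$$\mu=\nu\circ(\Psi^\sigma)^{-1},\qquad\sigma\in\mathcal F. \tag{3}$$

We first parametrize the $k$-jet of $\Psi^\sigma$ at a point $z$. Let $a$ be last in $\sigma$, and write $R_Q^\sigma=(r_1,\dots,r_d)$. For $j\ne a$ the function $r_j$ does not depend on $z_a$, so these components contribute at most $(d-1)M$ entries. The derivatives of $r_a$ that do not involve $z_a$ contribute $M$ more. All the remaining entries follow from
$$\partial_ar_a=q\Big/\prod_{j\ne a}\partial_jr_j .$$
Since $P$ is fixed, we conclude:

(∗∗) The $k$-jet of $\Psi^\sigma$ at $z$ is a smooth function of the $(k-1)$-jet of $q$ at $z$ and at most $dM$ further parameters. This function depends only on $P$ and $\sigma$.

The parameters range over the open set on which $q(z)$ and the diagonal derivatives are positive and the values $r_j(z)$ lie in $I$. On this set the jet is invertible. By (3), the point $z$ and the $k$-jets of $\Psi^\sigma$ and $\nu$ at $z$ smoothly determine the point $\Psi^\sigma(z)$ and the $k$-jet of $\mu$ there. We now exclude two situations. In each, distinctness of the points is a further open condition on the parameters.

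(a) *For some $z$, the three points $\Psi^{\sigma_l}(z)$ are distinct.* These points, and the $k$-jets of $\mu$ at them, are parametrized by $z$, the $k$-jet of $\nu$, the $(k-1)$-jet of $q$, and at most $3dM$ further numbers. The total is at most
$$d+N+(N-M)+3dM\le2N+3dM<3N .$$

(b) *For some $l\ne l'$ and $\tau\in\mathcal F$, the maps $\Psi^{\sigma_l}$ and $\Psi^{\sigma_{l'}}$ agree near a point $z$, but $\Psi^\tau(z)\ne\Psi^{\sigma_l}(z)$.* Near $z$, the common map $\Psi$ is triangular for two orderings with different last covariates. So each of its components omits at least one variable, and its $k$-jet has at most $dM$ free entries. The identity $q=(p\circ\Psi)\det D\Psi$ then gives the $(k-1)$-jet of $q$. By (∗∗), at most $dM$ more parameters give the $k$-jet of $\Psi^\tau$. The two distinct points, and the $k$-jets of $\mu$ at them, thus depend on at most
$$d+N+2dM<2N$$
parameters.

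There are finitely many of these parametrizations, and none depends on $(Q,\nu)$ or $h$. By Lemma 7.2, for all $h$ outside one null set, neither (a) nor (b) occurs for any competing population.

Fix such an $h$. Since (a) does not occur, the three closed sets $\{\Psi^{\sigma_l}=\Psi^{\sigma_{l'}}\}$, $l<l'$, cover $I^d$. The union of their interiors is therefore dense. Since (b) does not occur, all the maps $\Psi^\tau$, $\tau\in\mathcal F$, agree on this union, and hence everywhere. As $\mathcal F$ is separating, the populations are equivalent.

*Part (ii).* Let $i$ precede $j$ in every member of $\mathcal F$. Put $L(x)=x+\epsilon g(x_i,x_j)e_j$, where $g$ is smooth, nonzero and compactly supported in $I^2$, and $\epsilon>0$ is small. Then $L$ is triangular for every member of $\mathcal F$, and it is not coordinatewise. Let $Q$ be the image of $P$ under $L$, and let $\nu=\mu\circ L^{-1}$.

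We check that this is a population. Marginal densities of $Q$ that retain $x_i$ and $x_j$ are smooth by change of variables, and so are their indefinite integrals in any other variable. These functions differ from those of $P$ only for $(x_i,x_j)$ in a fixed compact set. Further integration in $x_i$ or $x_j$ therefore preserves smoothness.

The surfaces agree by (1). The populations are not equivalent, by uniqueness of triangular maps.

*Part (iii).* Let $B$ be the open ball of a peak, and take $c$ strictly between the two maxima. Apply Lemma 7.1 to $D=\{x\in B:\mu(x)>c\}$. □

**Proof of Theorem 5.1** We first examine the network. Represent position $s$ by the odd one of the two residues $s$ and $1-s$ modulo $2d$. If residues $r$ and $1-r$ are always read as the same position, each round increases the representative of every covariate by one. After $d$ rounds, position $s$ has become $d+1-s$. So the last ordering is the reverse of the first, and $\mathcal F_d$ is separating.

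A covariate stays in place precisely at the steps $0\to1$ and $d\to d+1$, and exactly one of these occurs in $d$ consecutive steps. Each covariate thus takes part in $d-1$ interchanges, necessarily one with each other covariate. Its predecessor set changes only at these interchanges, each time by a different element. Hence it has exactly $d$ predecessor sets.

*Parts (i) and (ii).* Let $(Q,\nu)$ have the same surfaces, and let $\sigma,\tau$ be consecutive orderings in the network. It suffices to prove $T^\sigma=T^\tau$. The orderings split into the same succession of blocks, each a single covariate or an interchanged pair. We proceed by induction over the blocks, in the manner of a pair-copula construction [see Bedford and Cooke (2002)].

Let $A$ be the union of the blocks already treated, so that $T^\sigma_A=T^\tau_A=:T_A$. If the next block is $\{j\}$, both $j$th components are the increasing map from the conditional law of the $j$th covariate given $x_A$ under $P$ to its conditional law given $T_Ax_A$ under $Q$. So they agree.

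Let the next block be $\{i,j\}$, and put $B=A\cup\{i,j\}$. We claim that there are functions $\bar\mu,\bar\nu$ of $x_B$ with
$$\bar\mu=\bar\nu\circ T_B^\sigma=\bar\nu\circ T_B^\tau. \tag{4}$$

In case (i), take $\bar\mu=\mu_B$ and $\bar\nu=\nu_B$. For each $x_B$, the remaining components of $T^\sigma$ carry the conditional law of $P$ given $x_B$ to that of $Q$ given $T_B^\sigma x_B$, and similarly for $\tau$. Integrating (1) gives (4). It also shows that $\nu_B$ is well defined and smooth.

In case (ii), take $\bar\mu(x_B)=\mu(x_B,0)$ and $\bar\nu(x_B)=\nu(x_B,0)$. The triangular maps extend to the closed cube and preserve each face $\{x_l=0\}$. Again (1) gives (4).

Now fix $x_A$. Consider the conditional laws of the covariates $i,j$ given $x_A$ under $P$, and given $T_Ax_A$ under $Q$. With the corresponding sections of $\bar\mu$ and $\bar\nu$, they form two bivariate populations. The $(i,j)$ components of $T^\sigma$ and $T^\tau$ are the two triangular maps between these laws. By (4), the bivariate populations share both surfaces.

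In case (i), the section of $\bar\mu$ has no stationary point, and hence no closed contour, so Theorem 3.1(ii) applies. In case (ii), Theorem 3.1(iii) applies. Either way the two triangular maps coincide. Thus $T_B^\sigma=T_B^\tau$, which completes the induction.

*Part (iii).* Let $i$ have at most $d-1$ distinct predecessor sets. Take independent standard normal variables $\varepsilon$, $\zeta$ and $X_j$, $j\ne i$, and put
$$Y=\sum_{j\ne i}X_j+\varepsilon,\qquad X_i=\sum_{j\ne i}a_jX_j+b\varepsilon+\zeta .$$
For a set $A$ not containing $i$,
$$\operatorname{Cov}(Y,X_i\mid X_A)=b+\sum_{j\notin A\cup\{i\}}a_j .$$
Requiring this to vanish for each predecessor set of $i$ imposes at most $d-1$ homogeneous linear equations on the $d$ unknowns $(a,b)$. Choose a nonzero solution. Then $a\ne0$, since $a=0$ would force $b=0$.

At $(a,b)=0$, every $X_j$ with $j\ne i$ has slope one in every partial regression that contains it. After scaling the solution down, all these slopes remain nonzero. So the population is sloping. The population obtained by replacing $X_i$ with $-X_i$, and keeping $Y$, is sloping too. The two copulas differ, because some nonzero correlation between $X_i$ and another covariate changes sign.

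For $\sigma\in\mathcal F$, let $\eta_j$ be the standardized residual of $X_j$ on its predecessors. Then $R^\sigma_P(X)_j=\Phi(\eta_j)$, and
$$m^\sigma(t)=\sum_{j=1}^d\operatorname{Cov}(Y,\eta_j)\,\Phi^{-1}(t_j).$$
Replacing $X_i$ with $-X_i$ changes the sign of $\eta_i$ and leaves every other $\eta_j$ unchanged. By construction $\operatorname{Cov}(Y,\eta_i)=0$. The two populations therefore have the same $\sigma$-surface. □
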